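# Barriers between memories in dense neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How high must a dense Hebbian network climb to pass from one stored pattern to another? We answer this question for networks with $P$-body couplings and order $N^{P-1}$ Boolean patterns, in the limit $N\to\infty$ followed by $P\to\infty$. If a memory has energy $-N$ and the load is a fraction $\rho^2$ of Gardner's capacity, the lowest barrier over all sequences of single-neuron flips is $(1-\rho)N$. We also compute the entropy of the valley of a memory at each depth and, at every temperature of the retrieval region, the exponent of the Glauber transition probability between two memories.

The energy barrier is strictly higher than the one read from the ground state at fixed Mattis magnetization, so no computation of that profile, with any number of steps of replica symmetry breaking, can produce it. The main tool is a deterministic lemma that replaces a path of arbitrary length with a bounded number of moves on fresh neurons.

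## Introduction

An associative memory is useful only while it stays in the state that it has recalled. Phase diagrams tell us where retrieval states exist, but not how firmly one memory is separated from the next.

Dense Hebbian networks, whose neurons interact in groups of $P$, store order $N^{P-1}$ patterns [3, 10, 14]. At such loads the patterns that are not being recalled act as a $P$-spin glass. Albanese, Alemanno, Alessandrelli and Barra [2] study this glass under one step of replica symmetry breaking (RSB) and recover Gardner's law $P/\ln P$ for the capacity. In the figure that opens their Section 5, they also plot the energy along a sequence of flips from a pattern $\xi^1$ to a pattern $\xi^2$, and find a peak at the mixture of the two.

That plot follows one path. The network may instead flip neurons in any order, flip neurons on which the two patterns agree, and undo earlier flips. We ask for the barrier along the best path. Earlier work is of two kinds.

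- With finitely many patterns, the landscape depends on finitely many order parameters and potential theory gives sharp transition rates [5, 16].
- At high load, barriers are bounded from below by controlling the energy on a sphere around the memory. This is Newman's method [14]. For a planted state of the Gaussian $P$-spin glass with $P$ large, El Alaoui [7] obtains a positive barrier throughout the range that corresponds to $\rho<1$; see also [11] on slow mixing. Such bounds are limited by the profile at fixed overlap, the analogue of the Franz–Parisi potential [8]. The true barriers of $P$-spin models, and their relation to the common escape level of the trap model [4], have been studied by non-rigorous and numerical methods [15, 17].

To our knowledge, matching upper and lower bounds were not available for dense networks at high load. Measure the load by $\rho^2$ and the temperature by $t$, as in Definition 2 below. In the limit $N\to\infty$, then $P\to\infty$, we prove the following.

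- The energy barrier per neuron between two memories is $1-\rho$. Below the pass, the valley of a memory has radius $O(N/P)$ and an explicit entropy (Theorem 1).
- The barrier at fixed magnetization is strictly smaller (Theorem 2).
- The free-energy barrier, defined through the transition probability of Glauber dynamics, is
$$\int_\rho^1\Big(1-\frac{2t}{E+\sqrt{E^2-\rho^2}}\Big)_+dE$$
(Theorem 3). It also gives the time needed to climb out of the valley (Corollary 1).

Section 1 defines the model. Section 2 confines the valley. The idea of charging each new configuration only for its fresh coordinates comes from Wein's work on independent sets [19]; the new step is Lemma 3, which extracts a suitable chain from any path in any landscape. Section 3 builds paths. It uses greedy increments on fresh disorder, as in [9, 18], and reruns the greedy rule while other coordinates move, as Abbe, Li and Sly do for the perceptron [1]. Sections 4 and 5 combine the two bounds at zero and positive temperature. Three technical proofs are in the appendices.

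## 1. Generalities

Let $\Sigma=\{-1,1\}^N$, and write $R(v,v')=N^{-1}\sum_i v_iv_i'$ for $v,v'\in\mathbb R^N$.

**Definition 1.** Let $P\ge6$ be even, let $K=\lfloor\alpha N^{P-1}/P!\rfloor$, and let $\xi^1,\dots,\xi^K$ be independent and uniform in $\Sigma$. The Hamiltonian is
$$H(\sigma)=-N\sum_{\mu=1}^K\chi_\mu(\sigma),\qquad \chi_\mu(\sigma)=\frac{P!}{N^P}\sum_{i_1<\dots<i_P}\xi^\mu_{i_1}\sigma_{i_1}\cdots\xi^\mu_{i_P}\sigma_{i_P}.$$
The Mattis magnetizations are $m_\mu=R(\xi^\mu,\sigma)$.

**Definition 2.** The control parameters $\rho\in(0,1)$ and $t>0$ are given by
$$\alpha=\rho^2\,\frac{P}{2\ln P},\qquad \frac1\beta=t\,\frac{2P}{\ln P}.$$
Thus $\rho=1$ is Gardner's capacity at large $P$. We set
$$u=-\frac{H}{\rho N},\qquad M=\frac1\rho,\qquad b=\frac{\rho}{2t},\qquad \Lambda=\frac{N\ln P}{P},$$
and call $u$ the *depth*. The Boltzmann weight is $\pi=e^{-\beta H}=e^{b\Lambda u}$. The *volume* of a set $A$ of neurons is $\|A\|=P|A|/N$, and $d(\sigma,\sigma')$ is the volume of the set where $\sigma$ and $\sigma'$ differ.

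**Definition 3.** A path is a sequence of configurations obtained by flipping one neuron at a time. The energy barrier is
$$\Delta_N(0)=\frac1N\min_{\text{paths }\xi^1\to\xi^2}\ \max_{\sigma\text{ on the path}}\big[H(\sigma)-H(\xi^1)\big].$$
The *valley* $V(y)$ is the connected component of $\xi^1$ in $\{u\ge y\}$.

Glauber dynamics chooses a uniform neighbour $\sigma'$ of $\sigma$ and moves there with probability $\pi(\sigma')/(\pi(\sigma)+\pi(\sigma'))$. Let $\mathbf P$ be its law when started at $\xi^1$, with the patterns fixed. The free-energy barrier is
$$\Delta_N(t)=-\frac1{\beta N}\ln\mathbf P(\text{visit }\xi^2\text{ before returning to }\xi^1).$$

**Convention.** Unless stated otherwise, parameters are fixed before $P$. An event holds *typically* if, for every sufficiently large even $P$, its probability over the disorder tends to one as $N\to\infty$. We write $Y\lesssim y$ if, for each $\varepsilon>0$, typically $Y\le y+\varepsilon$, and we define $\gtrsim$ and $\simeq$ likewise. The symbol $o(\cdot)$ refers to $N\to\infty$ at fixed $P$. The symbol $o_P(1)$ denotes a deterministic quantity with $\lim_P\limsup_N|o_P(1)|=0$.

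Let $\Gamma$ be the shortest path from $\xi^1$ to $\xi^2$ that flips neurons in increasing order of index. Let $\Gamma_L$ be the set of configurations within distance $L$ of $\Gamma$. We repeatedly use that a ball of radius $L$ has $e^{\Lambda(L+o_P(1))}$ points.

The slow noise is described by the field
$$X=\sum_{\mu\ge3}X_\mu,\qquad X_\mu=M\chi_\mu\mathbf 1\{|m_\mu|\le N^{-1/5}\}.$$
It is independent of $\xi^1,\xi^2$, and we condition on these two patterns whenever we estimate it.

**Lemma 1.** Fix $0<\eta\le L$.

(a) We have $\sup_{\Gamma_L}|u-M(m_1^P+m_2^P)-X|\simeq0$. On the ball $d(\sigma,\xi^1)\le L$, the term $m_1^P+m_2^P$ may be replaced by $e^{-2d(\sigma,\xi^1)}$, and similarly around $\xi^2$.

(b) For fixed $n$, uniformly over $\sigma_1,\dots,\sigma_n\in\Sigma$ and bounded coefficients $c_j$,
$$\ln\mathbb E\exp\Big(\Lambda\sum_jc_jX(\sigma_j)\Big)=\frac\Lambda4\sum_{i,j}c_ic_jR(\sigma_i,\sigma_j)^P+o(N).$$
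In particular, by (a), $u(\xi^1)\simeq M$.

(c) Typically, all $\sigma,\sigma'\in\Gamma_L$ with $d(\sigma,\sigma')\le\eta$ satisfy
$$|u(\sigma)-u(\sigma')|\le\omega(\eta,L):=3\sqrt{\eta L}+5M\eta .$$

We compare $X$ with the $P$-spin glass
$$G(v)=(2\Lambda N^P)^{-1/2}\sum_{i_1,\dots,i_P}J_{i_1\dots i_P}v_{i_1}\cdots v_{i_P},\qquad v\in\mathbb R^N,$$
where the couplings are independent standard Gaussians. Its covariance is $R^P/(2\Lambda)$.

**Lemma 2.** Fix $P$, then $n$, real numbers $z_1,\dots,z_n$, and deterministic sets $\mathcal C_N\subset\Sigma^n$. Suppose that, with probability tending to one, some $(\sigma_j)\in\mathcal C_N$ has $G(\sigma_j)\ge z_j$ for all $j$. Then for every $\varepsilon>0$, with probability tending to one, some $(\sigma_j)\in\mathcal C_N$ has $X(\sigma_j)\ge z_j-\varepsilon$ for all $j$.

The proofs are in Appendices A and B.

**Remark 1.** The computations of [2] replace the unrecalled patterns by $\gamma N^{P-1}$ standard Gaussian tensors of order $P/2$. This amounts to taking $\chi_\mu=N^{-P}\langle\xi^\mu,\sigma^{\otimes P/2}\rangle^2-N^{-P/2}$ for $\mu\ge3$. All our results also hold in that model, with $\alpha=2\gamma$; see the end of Appendix A.

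## 2. First bound: ladders

A union bound over paths is useless, because a path can wander for an exponentially long time without leaving the valley. We first replace paths by objects that can be counted.

### 2.1 A deterministic lemma

Let $f$ be any real function on the subsets of $\{1,\dots,N\}$. Fix a level $y\le f(\emptyset)$, integers $1\le\ell_0\le\ell\le\bar\ell$, and $h\ge0$. Assume that
$$|f(A)-f(A')|\le h\quad\text{whenever }|A\,\triangle\,A'|\le\ell_0\text{ and }|A|,|A'|\le\bar\ell+\ell_0. \tag{1}$$

**Definition 4.** A *frame* consists of disjoint sets $D_1,\dots,D_n$, where $n\ge0$, and sets $B_0=\emptyset,B_1,\dots,B_n$, such that
$$\ell_0\le|D_k|\le\ell+\ell_0,\qquad D_k\subset B_k\subset W_k:=D_1\cup\dots\cup D_k,\qquad |W_n|\le\bar\ell+\ell_0.$$
Put $C_k=B_k\setminus D_k$. Put $h_k=h$ if $k\ge1$ and $|D_k|>\ell$, and $h_k=0$ otherwise. The frame is a *ladder* if, for $1\le k\le n$,
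$$f(B_k)\ge y,\qquad f(C_k)\le f(B_{k-1})+h_{k-1}.$$
A ladder *covers* $A$ if $|A\setminus W_n|<\ell_0$ and $f(A)\le f(B_n)+2h$.

A ladder thus alternates two moves. It jumps to a subset of the neurons already used, essentially without increasing $f$, and then it flips a block of fresh neurons. The tolerance $h$ is granted only after large blocks, which keeps its total small.

**Lemma 3.** Suppose that no ladder has $|W_n|>\bar\ell$. Then every set in the connected component of $\emptyset$ in $\{f\ge y\}$ is covered by a ladder.

*Proof.* The empty ladder covers $\emptyset$. Suppose that $f(A)\ge y$ and that some ladder covers a neighbour of $A$. It suffices to build a ladder covering $A$. We have $|W_n|\le\bar\ell$ and $|A\setminus W_n|\le\ell_0$. All sets below lie in $W_n\cup A$, so they have at most $\bar\ell+\ell_0$ elements.

Let $j\le n$ be the largest index with
$$f(A\cap W_j)\le f(B_j)+h_j. \tag{2}$$
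It exists because $j=0$ qualifies. Consider the chain
$$A\cap W_j\subset A\cap W_{j+1}\subset\dots\subset A\cap W_n\subset A.$$
By maximality of $j$, we have $f(A\cap W_k)>y+h_k$ for $k>j$.

If the step into $A\cap W_k$ adds more than $\ell$ elements, then $|D_k|>\ell$ and $h_k=h$. In that case, insert into the chain a set obtained from $A\cap W_k$ by deleting $\ell_0$ elements of $A\cap D_k$. By (1), its value is at least $y$. After these insertions, every step adds at most $\ell$ elements and every member after the first has $f\ge y$.

Starting from $A\cap W_j$, repeatedly select the first member of the chain that has at least $\ell_0$ more elements than the current one, for as long as this is possible. The successive differences have between $\ell_0$ and $\ell+\ell_0$ elements, and they are disjoint from $W_j$ and from each other. Keep the first $j$ blocks of the old ladder. Append the differences as new sets $D$ and the selected members as new sets $B$.

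The first new set $C$ is $A\cap W_j$, which is admissible by (2). Each later set $C$ equals the preceding $B$. We therefore have a ladder. The last selected member, or $A\cap W_j$ if none was selected, misses fewer than $\ell_0$ elements of $A$. Its value exceeds that of the last $B$ by at most $h$. By (1), the new ladder covers $A$. ∎

### 2.2 Counting ladders

For $z,y\ge1$ define
$$a(z)=z-\sqrt{z^2-1},\qquad S(y)=\int_y^Ma(z)\,dz.$$
The function $a$ is decreasing, takes values in $(0,1]$, and satisfies $2za(z)=1+a(z)^2$.

**Proposition 1.** Let $1<y<M$ and $L=(M-y)/(y-1)$. Typically $V(y)$ lies within distance $L+1$ of $\xi^1$. Moreover, for each $z\ge y$ and $\varepsilon>0$, typically
$$\#\{\sigma\in V(y):u(\sigma)\ge z\}\le e^{\Lambda(S(z)+\varepsilon)}. \tag{3}$$
In particular $\max_{V(y)}u\simeq M$, since $S(z)<0$ for $z>M$.

*Proof.* Identify a configuration with the set of neurons where it differs from $\xi^1$, and take $f=u$. Choose $\eta>0$ small, and then $\eta_0\le\eta$ so small that $h:=\omega(\eta_0,L+1)\le\eta^2$. Let $\ell_0,\ell,\bar\ell$ be the integer parts of $\eta_0N/P$, $\eta N/P$ and $LN/P$. By Lemma 1(c), condition (1) holds typically.

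For a frame, put $x_k=\|D_k\|\le2\eta$ and $x=\sum_kx_k\le L+1$. Its number of blocks is at most $2(L+1)/\eta_0$, independently of $N$ and $P$. A block with $h_k\ne0$ has volume greater than $\eta$, so $\sum_kh_k\le(L+1)\eta$.

*Step 1: a sum over all frames.* When the cardinalities $|D_k|$ are prescribed, the number of frames is at most
$$\prod_k\Big[(eN/\ell_0)^{|D_k|}\,2^{\bar\ell+\ell_0}\Big]=e^{\Lambda(x+o_P(1))}.$$

On the sets in question, $R^P=\kappa+o_P(1)$, where $\kappa(A,A')=e^{-2\|A\triangle A'\|}$. Since $D_k$ is fresh,
$$\kappa(B_k,A)=e^{-2x_k}\kappa(C_k,A)\qquad\text{for every }A\subset W_{k-1}.$$
Hence the combinations $I_k=X(B_k)-e^{-2x_k}X(C_k)$ are orthogonal for the kernel $\kappa$, with squared norms $1-e^{-4x_k}\le4x_k$. For $a_1,\dots,a_n\in[0,1]$, Lemma 1(b) gives
$$\mathbb E\exp\Big(\Lambda\sum_ka_kI_k\Big)\le\exp\Big(\Lambda\Big[\sum_ka_k^2x_k+o_P(1)\Big]\Big).$$

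Multiply this by $\exp(-\Lambda\sum_k(1+a_k^2)x_k)$, and sum over all frames and all $a_k\in\{0,1/N,\dots,1\}$. There are polynomially many choices of cardinalities and coefficients, so the sum is at most $e^{o_P(1)\Lambda}$. Now apply Markov's inequality.

By Lemma 1(a) we may replace $X$ by $u$ in $I_k$, because the signal $Me^{-2\|A\|}$ cancels. Rounding the $a_k$ changes the exponent by $O(\Lambda/N)$, because $u$ is bounded on the ball by Lemma 1(c). Thus, typically,
$$\sum_{\text{frames}}\ \max_{a_1,\dots,a_n\in[0,1]}e^{\Lambda\Psi}\le e^{\eta\Lambda},\qquad \Psi=\sum_k\Big[a_k\big(u(B_k)-e^{-2x_k}u(C_k)\big)-(1+a_k^2)x_k\Big]. \tag{4}$$

*Step 2: ladders are short.* On a ladder write $y_k=u(B_k)\ge y$. Typically $|y_0-M|\le\eta$. Since $1-e^{-2x_k}\ge2x_k(1-2\eta)$,
$$u(B_k)-e^{-2x_k}u(C_k)\ge y_k-y_{k-1}+2(1-2\eta)x_ky_{k-1}-h_{k-1}. \tag{5}$$
Taking all $a_k=1$ in (4), we get
$$\eta\ge y-M+2x\big[(1-2\eta)y-1\big]-(L+2)\eta.$$
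Because $2L(y-1)=2(M-y)$, this excludes $x>L$ when $\eta$ is small. So Lemma 3 applies, and every point of $V(y)$ is covered by a ladder with $x\le L$. This proves the bound on the radius.

*Step 3: ladders are few.* Take $a_k=a(y_{k-1})$. Since $a$ is decreasing,
$$a_k(y_k-y_{k-1})\ge\int_{y_{k-1}}^{y_k}a(z)\,dz.$$
Combining this with (5) and with $2a_ky_{k-1}=1+a_k^2\le2$ gives
$$\Psi\ge\int_{y_0}^{y_n}a(z)\,dz-5(L+1)\eta\ge-S(y_n)-6(L+1)\eta.$$

A point with $u\ge z$ is covered by a ladder with $y_n\ge z-2h$. By (4), there are at most $e^{\Lambda(S(z)+9(L+1)\eta)}$ such ladders. Each covers at most
$$2^{\bar\ell}\sum_{i<\ell_0}\binom Ni=e^{\Lambda(\eta_0+o_P(1))}$$
sets. Taking $\eta$ small proves (3). ∎

## 3. Second bound: travelling detours

We now build paths. Each first flips a small set of well-chosen neurons on which $\xi^1$ and $\xi^2$ agree. It then follows $\Gamma$, renewing this set as it goes, and finally unflips the set. The neurons are chosen by a greedy rule.

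**Lemma 4.** Fix $n$, $\eta>0$ and $g_1,\dots,g_n\in(0,1)$. Let $\ell=\lfloor\eta N/P\rfloor$, and let $Q_1,\dots,Q_n$ be disjoint *pools* of neurons with $|Q_j|=\lfloor\ell P^{g_j^2}\rfloor$. Start from $\sigma_0(\tau)=\tau\in\Sigma$. Obtain $\sigma_j(\tau)$ from $\sigma_{j-1}(\tau)$ by flipping the $\ell$ neurons $i\in Q_j$ with the smallest values of $\tau_i\,\partial_iG(\sigma_{j-1}(\tau))$. Uniformly over deterministic pools and starting points, the following hold.

(a) For $0\le k\le n$,
$$G(\sigma_k(\tau))\simeq\sum_{j=1}^k2\eta g_je^{-2\eta(k-j+1)}.$$

(b) For each large $P$ there is $\delta>0$ with this property. If $\tau,\tau'$ agree on the pools and differ in at most $\delta N$ neurons, then, with probability tending to one, $\sigma_n(\tau)$ and $\sigma_n(\tau')$ differ in at most $\ell$ neurons.

The proof is in Appendix C. Large pools give greater depth. Small pools can be placed in more ways, and so give more paths.

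**Definition 5.** A *schedule* is a continuous function $g:[0,L]\to(0,1)$. Its depth and entropy profiles are
$$U(x)=Me^{-2x}+2\int_0^xe^{-2(x-x')}g(x')\,dx',\qquad s(x)=\int_0^x(1-g(x')^2)\,dx'.$$
Equivalently, $U'=2(g-U)$ and $U(0)=M$.

**Proposition 2.** Fix a schedule and $\varepsilon>0$. Typically there is a probability measure $\nu$ on paths of length $O(N)$ from $\xi^1$ to $\xi^2$, with the following properties. Each path begins with a *leg* that moves monotonically away from $\xi^1$ to distance $L-o(1)$, and ends with a similar leg into $\xi^2$. Write $\nu(\sigma)$ for the probability that the path visits $\sigma$. On a leg, at distance $x$ from its memory,
$$u(\sigma)\ge U(x)-\varepsilon,\qquad \nu(\sigma)\le e^{-\Lambda(s(x)-\varepsilon)}. \tag{6}$$
Between the two legs,
$$u(\sigma)\ge U(L)-Me^{-2L}-\varepsilon,\qquad \nu(\sigma)\le e^{-\Lambda(s(L)-\varepsilon)}. \tag{7}$$

*Proof.* Let $\mathcal I=\{i:\xi^1_i=\xi^2_i\}$. We may assume $|\mathcal I|\ge N/3$. Take $n$ large, $\eta=L/n$ and $g_j=g(j\eta)$. For large $P$ the pools fit inside $\mathcal I$; fix such pools for the moment. Choose points $\tau^0=\xi^1,\dots,\tau^q=\xi^2$ on $\Gamma$, at most $\delta N$ flips apart, with $q$ depending on $P$ but not on $N$. Consider the list
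$$\sigma_0(\tau^0),\dots,\sigma_n(\tau^0),\ \sigma_n(\tau^1),\dots,\sigma_n(\tau^{q-1}),\ \sigma_n(\tau^q),\dots,\sigma_0(\tau^q).$$

By Lemma 4(b), with probability tending to one, it has three properties:

- The entry labelled $\sigma_k(\tau^r)$ is obtained from $\tau^r$ by flipping exactly $\ell$ neurons in each of the first $k$ pools.
- These flipped sets are nested at each of the two ends of the list.
- Consecutive entries differ in at most $\ell$ neurons.

Let $\mathcal C_N$ be the set of all lists with these properties. The sum in Lemma 4(a) is a Riemann sum for $U(k\eta)-Me^{-2k\eta}$. By Lemma 2, typically some list in $\mathcal C_N$ has
$$X\ge U(k\eta)-Me^{-2k\eta}-\varepsilon/4$$
at every entry with lower index $k$, for every $k$. Call the pools *good* when such a list exists.

The failure probability tends to zero uniformly in the pools. By Markov's inequality, typically at least half of all choices of pools in $\mathcal I$ are good. Pick a good choice uniformly, and one list for it. Join consecutive entries by first flipping the new neurons of $\mathcal I$, then moving along $\Gamma$, and then unflipping the old neurons of $\mathcal I$. This defines $\nu$.

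Every point of the path lies in $\Gamma_{L+1}$, within distance $\eta$ of an entry of the list. For $n$ large, Lemma 1(a) and (c) give the depth bounds in (6) and (7). Between the legs we use only that $m_1^P+m_2^P\ge0$.

Finally, fix $\sigma$. Let $A$ be the subset of $\mathcal I$ on which it differs from $\xi^1$, and let $k=\min\{n,\lfloor|A|/\ell\rfloor\}$. If the path visits $\sigma$, then $|A|\le(n+1)\ell$ and $A$ contains $\ell$ neurons from each of the first $k$ pools. A union bound over these neurons, for uniformly placed pools, gives
$$\nu(\sigma)\le2(n+1)^{(n+1)\ell}\prod_{j\le k}\Big(\frac{|Q_j|}{|\mathcal I|-n\ell}\Big)^{\ell}=\exp\Big(-\Lambda\Big[\sum_{j\le k}\eta(1-g_j^2)+o_P(1)\Big]\Big).$$
The factor $2$ accounts for conditioning on good pools. The remaining bounds follow for $n$ large. ∎

**Remark 2.** One schedule matches Proposition 1 exactly. Write $M=\cosh\vartheta$ with $\vartheta>0$, and take $g(x)=e^{2x-\vartheta}$ for $x<\vartheta/2$. Differentiation shows that
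$$U(x)=\cosh(\vartheta-2x),\qquad g(x)=a(U(x)),\qquad s(x)=S(U(x)). \tag{8}$$

## 4. Ground state analysis of the barrier

**Theorem 1.** For every $\rho\in(0,1)$,
$$\Delta_N(0)\simeq1-\rho.$$
Moreover, for $1<y<1/\rho$,
$$\frac1\Lambda\ln|V(y)|\simeq\int_y^{1/\rho}\big(z-\sqrt{z^2-1}\big)\,dz.$$

*Proof.* The distance $d(\xi^1,\xi^2)$ tends to $P/2$ in probability. By Proposition 1, for each $y\in(1,M)$, typically $\xi^2\notin V(y)$. Every path must then reach $u<y$, so $\Delta_N(0)\gtrsim\rho(M-1)=1-\rho$.

Conversely, a constant schedule $g$ has $U(x)=g+(M-g)e^{-2x}$. By Proposition 2 there is a path on which $u\ge g(1-e^{-2L})-\varepsilon$. Taking $g$ close to $1$ and $L$ large gives the matching bound.

The upper bound on $|V(y)|$ is (3). For the lower bound, use the schedule (8), stopped when $U(L)=y+\varepsilon$. By (6), every outward leg lies in $V(y)$, and each possible endpoint has probability at most $e^{-\Lambda(S(y)-3\varepsilon)}$. So there are at least $e^{\Lambda(S(y)-3\varepsilon)}$ endpoints. ∎

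**Remark 3.** Section 3 does not use $\rho<1$ outside Remark 2. For $\rho\ge1$ the same constant schedules give $\Delta_N(0)\simeq0$.

For comparison, the noise is negligible along the fixed path $\Gamma$, whose barrier tends to $1-2^{1-P}$ at every load. In the other direction, a union bound on one sphere, using Lemma 1(b), gives the lower bound
$$1-\min_{x\ge0}\big[e^{-2x}+\rho\sqrt{x(1-e^{-4x})}\big].$$
Near capacity this is of order $(1-\rho)^{3/2}$, much smaller than the true barrier. Even exact knowledge of every sphere would not suffice, as we show next.

**Theorem 2.** Let
$$\Delta_N^{\rm mag}=\frac1N\max_{m\ge0}\ \min_{\sigma:\,m_1(\sigma)=m}\big[H(\sigma)-H(\xi^1)\big],$$
where $m$ runs over the attainable values. There is $c=c(\rho)>0$ such that typically $\Delta_N^{\rm mag}\le1-\rho-c$.

*Proof.* We need a point of depth at least $1+c'$, for some $c'>0$, on every sphere about $\xi^1$ of radius at most $P/2$. Let $L$ be a large absolute constant.

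For radii up to $L$, use an outward leg of a constant schedule on $[0,L+1]$. If $g$ is close to $1$ and $\varepsilon$ is small, then $u\ge1+\frac12(M-1)e^{-2L}$ at these radii.

For larger radii, fix $\tau\in\Gamma$, and flip $\lfloor LN/P\rfloor$ neurons of $\mathcal I$ in all possible ways. A greedy packing gives $e^{\Lambda(L-2)}$ such configurations at mutual distances between $1$ and $2L$. Any two of them satisfy
$$\mathbb E(G(\sigma)-G(\sigma'))^2=(1-R^P)/\Lambda\ge1/(2\Lambda).$$

Sudakov's inequality [12] says that $n$ centred jointly Gaussian variables at mutual $L^2$ distances at least $r$ have expected maximum at least $c_0r\sqrt{\ln n}$, with $c_0>0$ universal. For $L$ large, the expected maximum of $G$ over our configurations therefore exceeds $4$. The variance of this maximum is at most $1/(2\Lambda)$. By Lemma 2, typically one of the configurations has $X\ge3$.

Apply this at points $\tau\in\Gamma$ spaced at most $\eta$ apart, where $\omega(\eta,L)<1/2$. Their number is bounded independently of $N$. For any other $\tau\in\Gamma$, flip the set found at the nearest of these points. By Lemma 1(a) and (c), the resulting configuration has $u\ge2$. These configurations meet all the remaining spheres. ∎

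## 5. The barrier under fast noise

Glauber dynamics is the random walk on a network with edge resistances
$$r(\sigma,\sigma')=N\big(\pi(\sigma)^{-1}+\pi(\sigma')^{-1}\big).$$
Let $\mathcal R(Z)$ be the effective resistance from $\xi^1$ to a set $Z\not\ni\xi^1$. We use four standard facts [13, Chapter 2].

1. The probability of reaching $Z$ before returning to $\xi^1$ is $1/(\pi(\xi^1)\mathcal R(Z))$.
2. The mean time to reach $Z$ is at most $\pi(Z^c)\mathcal R(Z)$.
3. The sum of $1/r$ over any set of edges separating $\xi^1$ from $Z$ is at least $1/\mathcal R(Z)$.
4. Every unit flow $\theta$ from $\xi^1$ to $Z$ satisfies $\sum r\theta^2\ge\mathcal R(Z)$.

A random path from $\xi^1$ to $Z$, with its loops erased, gives a unit flow with $|\theta(\sigma,\sigma')|\le\min\{\nu(\sigma),\nu(\sigma')\}$. If its length is $O(N)$, fact 4 yields
$$\mathcal R(Z)\le N^2\sum_\sigma\frac{\nu(\sigma)^2}{\pi(\sigma)}\le O(N^3)\max_\sigma\frac{\nu(\sigma)}{\pi(\sigma)}. \tag{9}$$
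Also, every edge leaving $V(y)$ has an endpoint with $u<y$. Hence
$$\sum_{\text{edges leaving }V(y)}\frac1r\le|V(y)|\,e^{b\Lambda y}. \tag{10}$$

**Theorem 3.** For every $\rho\in(0,1)$ and $t>0$,
$$\Delta_N(t)\simeq\Delta(\rho,t):=\int_\rho^1\Big(1-\frac{2t}{E+\sqrt{E^2-\rho^2}}\Big)_+dE.$$
The limit is positive exactly when $2t<1+\sqrt{1-\rho^2}$.

*Proof.* Since $b-a$ is increasing,
$$\mathcal B:=\int_1^M(b-a(z))_+\,dz=\sup_{1<y<M}\big[b(M-y)-S(y)\big].$$
The substitution $E=\rho z$ gives $\Delta(\rho,t)=2t\mathcal B$. Since $\Lambda/(\beta N)=2t$, fact 1 reduces the theorem to
$$\Lambda^{-1}\ln\big(\pi(\xi^1)\mathcal R(\{\xi^2\})\big)\simeq\mathcal B.$$
The bound $\gtrsim$ follows from fact 3, (10) and Proposition 1.

For the other bound, take a schedule and put $\Phi=bU+s$. By (6), (7) and (9),
$$\Lambda^{-1}\ln\big(\pi(\xi^1)\mathcal R(\{\xi^2\})\big)\lesssim bM-\min_{[0,L]}\Phi+bMe^{-2L}.$$
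Choose $g(x)=\min\{e^{2x-\vartheta},g_*\}$, where $g_*=\min\{b,1-\varepsilon\}$ and $\varepsilon<1/2$. Let $x_*\ge0$ be the first point at which $g=g_*$, and take $L>x_*$.

Up to $x_*$, (8) gives $\Phi=bU+S(U)\ge bM-\mathcal B$. After $x_*$, the depth $U$ decreases towards $g_*$ from $U(x_*)\le(g_*+1/g_*)/2$. There are two cases.

- If $g_*=b$, then $\Phi'=1+b^2-2bU\ge0$ after $x_*$.
- If $g_*=1-\varepsilon$, then $U$ loses at most $2\varepsilon$ after $x_*$, while $s$ increases.

In both cases $\min\Phi\ge bM-\mathcal B-2b\varepsilon$. Take $\varepsilon$ small and $L$ large. ∎

**Corollary 1.** Let $1<y<M$ with $a(y)\le b$, and let $T_y$ be the first time at which $u<y$. For each $\varepsilon>0$, typically, with $\mathbf P$-probability $1-o(1)$,
$$\Big|\frac{\ln T_y}{\beta N}-2t\int_y^M(b-a(z))\,dz\Big|\le\varepsilon.$$
Before $T_y$ the magnetization satisfies $m_1\ge1-O(1/P)$. As $y$ decreases to the infimum of its allowed values, the exponent tends to $\Delta(\rho,t)$.

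*Proof.* By reversibility, the probability of being at $\sigma$ at any given time is at most $\pi(\sigma)/\pi(\xi^1)$. By (10),
$$\mathbf P(T_y\le k)\le k\,|V(y)|\,e^{b\Lambda y}/\pi(\xi^1).$$
Together with (3), this gives the lower bound on $T_y$.

The function $bz+S(z)$ is nondecreasing for $z\ge y$. Applying (3) on a fine grid of depths, and using $\max_{V(y)}u\simeq M$, gives $\Lambda^{-1}\ln\pi(V(y))\lesssim bM$.

Now run the schedule (8) until $U(L)=y'$, where $y'\in(1,y)$. Since $S(y')>S(y)$, (3) and (6) with small enough errors show that the outward leg ends outside $V(y)$ with $\nu$-probability at least $1/2$. Condition on this event and apply (9) to the leg. Letting $y'\uparrow y$, we obtain
$$\Lambda^{-1}\ln\mathcal R(V(y)^c)\lesssim-by-S(y).$$
Fact 2 and Markov's inequality give the upper bound on $T_y$. The claim about $m_1$ follows from the radius in Proposition 1. ∎

**Remark 4.** The escape mechanism changes at $t=\rho/2$, that is, at $b=1$. Above this temperature, and inside the retrieval region, the bottleneck lies at depth $(b+1/b)/2$. Below it the bottleneck stays at the pass, and the barrier is affine in the temperature:
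$$\Delta(\rho,t)=1-\rho-t\Big(\operatorname{arccosh}\frac1\rho-\frac{\sqrt{1-\rho^2}}{1+\sqrt{1-\rho^2}}\Big).$$

## 6. Conclusions and outlooks

At large $P$, the unrecalled patterns lower the pass between two memories to the energy $-\rho N$. This level equals $-N\sqrt{2\alpha\ln P/P}$ and depends only on the noise, like the common escape level of the trap model. Gardner's capacity is the load at which it reaches the energy of the memories. The barrier depends on which deep configurations are connected to the memory, and Theorem 2 shows that the Mattis magnetization does not record this.

Three questions remain open.

- Our formulas carry an error that vanishes as $P\to\infty$. We have not found the exact barrier at fixed $P$.
- Keeping repeated indices in the Boolean Hamiltonian changes the covariance of the noise, and that variant is not covered.
- We have determined the transition probability and the time to climb out of the valley. The time to arrive at a prescribed second memory may be longer, because of traps met on the way.

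Lemma 3 holds for any function on the hypercube that satisfies (1), so it is available for these problems and for other disordered landscapes.

## Appendix A. Proof of Lemma 1

Constants $C$ may depend on $P$ and $\rho$. The elementary symmetric polynomials in $N$ signs satisfy $e_1e_k=(k+1)e_{k+1}+(N-k+1)e_{k-1}$. Hence $\chi_\mu=p_P(m_\mu)$, where
$$p_0=1,\qquad p_1=m,\qquad p_{k+1}=mp_k-\frac{k(N-k+1)}{N^2}p_{k-1}.$$
By induction, $p_P(m)-m^P$ is a combination of the terms $N^{-j}m^{P-2j}$, $1\le j\le P/2$, with bounded coefficients. Thus
$$|p_P(m)-m^P|\le C\big(|m|^{P-2}/N+N^{-P/2}\big). \tag{11}$$

Orthogonality of monomials gives $\mathbb E\chi_\mu=0$ and $\mathbb E\chi_\mu(\sigma)\chi_\mu(\sigma')=P!\,N^{-P}p_P(R(\sigma,\sigma'))$. We also have $|\chi_\mu|\le1$ and $\mathbb P(|m_\mu|>z)\le2e^{-Nz^2/2}$. Therefore, uniformly in the configurations,
$$\begin{gathered}|X_\mu|\le CN^{-P/5},\qquad \mathbb EX_\mu=o(N^{-P}),\qquad \mathbb E|X_\mu|^3\le CN^{-3P/2},\\ (K-2)\,\mathbb EX_\mu(\sigma)X_\mu(\sigma')=\frac{R(\sigma,\sigma')^P+o(1)}{2\Lambda}.\end{gathered} \tag{12}$$

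*Part (a).* With probability tending to one, all overlaps between distinct patterns are at most $N^{-9/20}$ in absolute value, and so are all $m_\mu(\tau)$ with $\mu\ge3$ and $\tau\in\Gamma$. By Gershgorin's theorem, the overlap matrix of any family of at most $3N^{2/5}$ patterns then has norm at most $2$. So $\sum m_\mu(\sigma)^2\le2$ over any such family, for every $\sigma$.

It follows that at most $2N^{2/5}$ patterns have $|m_\mu(\sigma)|>N^{-1/5}$. By (11), each of them has $0\le\chi_\mu\le2m_\mu^P$. On $\Gamma_L$ we have $|m_\mu|\le3L/P$ for $\mu\ge3$. The terms omitted from $X$ thus total at most $4M(3L/P)^{P-2}$, which tends to zero as $P\to\infty$. Patterns $1$ and $2$ are handled by (11). Near $\xi^1$ we have $m_1^P=(1-2d/P)^P$ and $|m_2|\le3L/P$.

*Part (b).* Put $Y_\mu=\Lambda\sum_jc_jX_\mu(\sigma_j)$. Since $P\ge6$, (12) gives $|Y_\mu|=o(1)$ and $K\,\mathbb E|Y_\mu|^3=O(N^{2-P/2})$. Expand $\ln\mathbb Ee^{Y_\mu}$ to second order and sum over $\mu$.

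*Part (c).* For the pairs in question, $1-R^P\le2\eta$. By (b) and Chernoff's bound,
$$\mathbb P\big(|X(\sigma)-X(\sigma')|>3\sqrt{\eta L}\big)\le e^{-9L\Lambda/4+o(N)}.$$
There are at most $e^{\Lambda(2L+o_P(1))}$ pairs, so a union bound applies. Each of $m_1^P,m_2^P$ changes by at most $2\eta$. The remaining $M\eta$ absorbs the error in (a). ∎

For the tensor patterns of Remark 1, $N^{P/2}\chi_\mu(\sigma)+1$ is the square of a standard Gaussian, and the covariance of $\chi_\mu$ is $2R^P/N^P$. Define $X_\mu$ by truncating at $|\chi_\mu|\le N^{-P/5}$. Then (12) holds with $\alpha=2\gamma$. The probability that any term is removed at any configuration is at most $2^{N+1}Ke^{-N^{3P/10}/2}$, which tends to zero. So Lemmas 1 and 2 hold in this model too, and the rest of the paper uses the noise only through them.

## Appendix B. Proof of Lemma 2

We use Lindeberg's replacement method [6]. For $Y:\Sigma\to\mathbb R$ define
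$$F(Y)=\frac1{\lambda N}\ln\sum_{(\sigma_j)\in\mathcal C_N}\Big(\sum_{j=1}^ne^{-\lambda N(Y(\sigma_j)-z_j)}\Big)^{-1}.$$
For a large fixed $\lambda$, this is within $\varepsilon/3$ of $\max_{\mathcal C_N}\min_j(Y(\sigma_j)-z_j)$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $-2\varepsilon/3$ and to $1$ above $-\varepsilon/3$. By hypothesis $\mathbb E\varphi(F(G))\to1$. It suffices to prove the same for $X$.

The gradient $p_Y=\nabla F(Y)$ is a probability vector on $\Sigma$, and $p_{Y+v}\le e^{4\lambda N\|v\|_\infty}p_Y$. Differentiating the two nested sums and using Hölder's inequality gives
$$\sum_{\sigma,\sigma'}|\partial_\sigma\partial_{\sigma'}(\varphi\circ F)|\le CN,\qquad |D^3(\varphi\circ F)(Y)[v,v,v]|\le CN^2\sum_\sigma p_Y(\sigma)|v(\sigma)|^3.$$

Replace the $X_\mu$ one at a time by independent copies of $G/\sqrt{K-2}$. At each replacement, expand around the sum of the other terms. By (12), the expectations of the first- and second-order terms differ by $o(1/K)$. For either summand $v$, the expected remainder is at most
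$$CN^2\sup_\sigma\mathbb E\big[e^{4\lambda N\|v\|_\infty}|v(\sigma)|^3\big]=O(N^{2-3P/2})=o(1/K).$$
For $v=X_\mu$ this follows from (12). For the Gaussian summand it follows from the Cauchy–Schwarz inequality, since $N/\sqrt K\to0$ and $\max_\Sigma|G|$ has bounded mean and Gaussian tails. Summing over the $K-2$ replacements completes the proof. ∎

## Appendix C. Proof of Lemma 4

By sign symmetry, assume that $\tau=1$ on the pools. Let $E_j$ be the space of vectors supported in $Q_j$ whose entries sum to zero. Let $E_0$ be the orthogonal complement of $E_1\oplus\dots\oplus E_n$. Put $F_j=E_0\oplus\dots\oplus E_j$, and let $\mathcal F_j$ be the $\sigma$-field generated by $G$ restricted to $F_j$.

We have $\sigma_{j-1}\in F_{j-1}$. The set $D_j$ flipped at step $j$ depends only on the derivatives of $G$ at $\sigma_{j-1}$ along $E_j$. By induction, $\sigma_j$ is $\mathcal F_j$-measurable. For $r\in F_{j-1}$ and $v\in E_j$, the increments $G(r+v)-G(r)$ are uncorrelated with $G$ on $F_{j-1}$. They are therefore jointly independent of $\mathcal F_{j-1}$.

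*Part (a).* Given $\mathcal F_{j-1}$, the linear form $v\mapsto\partial_vG(\sigma_{j-1})$ on $E_j$ has covariance $PR(v,v')/(2\Lambda)$. It thus has the law of
$$v\mapsto\frac{P}{N\sqrt{2\ln P}}\sum_{i\in Q_j}Z_iv_i,$$
with independent standard Gaussians $Z_i$. Let $v_j$ be the projection of $-2\cdot\mathbf 1_{D_j}$ on $E_j$. The law of large numbers gives
$$\partial_{v_j}G(\sigma_{j-1})\to\frac{2\eta\,\zeta_j}{\sqrt{2\ln P}}$$
in probability. Here $\zeta_j$ is the mean of a standard Gaussian conditioned to lie in its upper tail of probability $P^{-g_j^2}$. As $P\to\infty$, $\zeta_j/\sqrt{2\ln P}\to g_j$.

Fix $k$, and for $j\le k$ let $r_j$ be the projection of $\sigma_k$ on $F_j$. Then $r_0$ is deterministic, $r_j=r_{j-1}+v_j$, and $r_k=\sigma_k$. Given $\mathcal F_{j-1}$, consider the centred Gaussian process
$$G(r_{j-1}+v)-G(r_{j-1})-R(r_{j-1},\sigma_{j-1})^{P-1}\,\partial_vG(\sigma_{j-1}),\qquad v\in E_j.$$
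Differentiating the covariance $R^P/(2\Lambda)$ shows that it is uncorrelated with $\partial_{v'}G(\sigma_{j-1})$ for every $v'\in E_j$. It is therefore conditionally independent of $v_j$. Its value at $v_j$ has variance $O(1/N)$, and so tends to zero in probability. Likewise $G(r_0)\to0$. Finally,
$$R(r_{j-1},\sigma_{j-1})^{P-1}=\big(1-2(k-j+1)\ell/N\big)^{P-1}=e^{-2\eta(k-j+1)}+o_P(1).$$
Summing the increments $G(r_j)-G(r_{j-1})$ proves (a).

*Part (b).* Run the rule from both $\tau$ and $\tau'$. Given $\mathcal F_{j-1}$, the two linear forms are represented by independent Gaussian pairs $(Z_i,Z_i')$ with correlation $R(\sigma_{j-1},\sigma'_{j-1})^{P-1}$. Both empirical thresholds converge to the same Gaussian quantile. The probability that $Z_i$ and $Z'_i$ lie on opposite sides of it tends to zero as their correlation tends to one.

Hence, for each $\delta_j>0$, there is $\delta_{j-1}\in(0,\delta_j/2]$ with the following property. If $\sigma_{j-1}$ and $\sigma'_{j-1}$ differ in at most $\delta_{j-1}N$ neurons, then $|D_j\,\triangle\,D_j'|\le\delta_jN/2$ with probability tending to one. Start from $\delta_n=\eta/(2P)$, work backwards, and take $\delta=\delta_0$. ∎
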